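# Sharp Hansen–Jagannathan Sets at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asset returns restrict the distribution of a stochastic discount factor (SDF) through one inequality for every convex function. The Hansen–Jagannathan, entropy and higher-moment bounds use only power functions and their limits. We prove that at long horizons these power bounds exhaust the restrictions, apart from ties. The market may be incomplete. It is frictionless and arbitrage-free, and its returns, measured in a traded numeraire, are either i.i.d. and bounded or driven by a finite Markov chain.

First, suppose that a model has i.i.d. growth factors or satisfies the Gärtner–Ellis conditions, and that it passes every power bound strictly. Then at every long horizon some SDF with exactly the model's distribution prices all assets. Second, if all power bounds of one market strictly exceed those of another, their sets of admissible SDF distributions are nested at every long horizon. Every bounded strategy in the second market is then second-order stochastically dominated by a strategy in the first. These results extend the large-sample comparison theorem of Mu, Pomatto, Strack and Tamuz to incomplete markets and dependent data. Finally, for i.i.d. returns under support and uniqueness conditions, we give root-$n$ confidence regions with asymptotically exact coverage that can certify models as well as reject them.

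**Keywords:** Hansen–Jagannathan bound, entropy bound, incomplete markets, convex order, Rényi divergence, confidence set.

**JEL classification:** C10, C58, G12.

## 1. Introduction

Chernozhukov, Kocatulum and Menzel (2012), henceforth CKM, construct confidence regions for sets defined by one smooth inequality. Their leading example is the Hansen–Jagannathan (HJ) set of means and variances of SDFs. The purpose is to separate the models that are compatible with asset prices from those that are not.

The HJ set does half of this job. A model outside it is refuted, but a model inside it may be refuted by another moment. The object that settles the question is

$$
\mathcal N_T=\{\text{laws of SDFs that price all assets up to horizon }T\}.
$$

This set is infinite dimensional, and checking one of its defining inequalities requires solving a $T$-period portfolio problem. We show that, for large $T$ and apart from ties, it is governed by a planar set of the type studied by CKM,

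$$
\Theta_0=\{(s,d): H(s)-d\le 0\}.\tag{1.1}
$$

Three examples introduce the function $H$ and the difficulty.

Throughout, payoffs are measured in units of a traded numeraire, so SDFs have mean one. With a constant interest rate this is only a rescaling. In the examples, excess returns $X_t\in\mathbb R^N$ are i.i.d., bounded and arbitrage-free. A one-period SDF is a variable $m\ge0$ with $\mathrm Em=1$ and $\mathrm E[mX]=0$.

#### Example 1: Power Bounds for the Stochastic Discount Factor

Let $c(s)=s-1$ for $s\ge 1/2$ and $c(s)=-s$ for $s\le1/2$. Define the *dispersion* of order $s$ by

$$
d_s(m)=\frac{\log \mathrm E\,m^s}{c(s)},\qquad s\in\mathbb R\setminus\{0,1\},
$$

with the limiting cases

$$
d_0=-\mathrm E\log m,\quad d_1=\mathrm E\,m\log m,\quad d_\infty=\log\operatorname{ess\,sup}m,\quad d_{-\infty}=-\log\operatorname{ess\,inf}m .
$$

The *frontier* is

$$
H(s)=\inf\{d_s(m): m\text{ is a one-period SDF}\},\qquad s\in\overline{\mathbb R}=[-\infty,\infty].
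$$

At $s=2$ this is the bound of Hansen and Jagannathan (1991) with positivity imposed. At $s=0$ it is the entropy bound of Bansal and Lehmann (1997), and at $s=1$ the bound of Stutzer (1995). Other exponents appear in Snow (1991) and Almeida and Garcia (2017). Multi-period versions appear in Alvarez and Jermann (2005), Backus, Chernov and Zin (2014), and Borovička, Hansen and Scheinkman (2016).

#### Example 2: The Portfolio Problems behind the Bounds

Let $p=s/(s-1)$, with $p=1$ at $s=\pm\infty$. Then $H(s)=\sup_wU_s(w)$, where

$$
U_s(w)=
\begin{cases}
p^{-1}\log \mathrm E(1+w'X)^p, & s\le 1/2,\\[2pt]
-\log \mathrm E(1-w'X/p)_+^p, & s\ge 1/2 .
\end{cases}\tag{1.2}
$$

The first line requires $1+w'X\ge0$ a.s., and $0^p=\infty$ for $p<0$. The limiting cases are $U_0(w)=\mathrm E\log(1+w'X)$ and $U_1(w)=-\log \mathrm Ee^{-w'X}$.

Thus $H$ records the value of the market to a one-parameter family of investors. They have constant relative risk aversion for $s<1$, constant absolute risk aversion for $s=1$, and a satiation point for $s>1$. If all of them prefer one market to another, must every risk-averse investor agree?

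#### Example 3: Bounds That No Single SDF Attains

Take one risky asset with nonzero mean and finitely many outcomes, at least three. The bound at $s=0$ is attained only by an SDF of the form $1/(1+wX)$. The bound at $s=1$ is attained only by a multiple of $e^{-\tilde wX}$, with $\tilde w\neq 0$. These differ, because a line meets a nonconstant exponential at most twice.

A model may therefore pass each bound by comparison with a different SDF. This is the main obstacle to a converse in incomplete markets.

### 1.1. Overview

We overcome this obstacle by switching among the optimal one-period SDFs, choosing the exponent $s$ from the realized history. Theorem 1 gives the construction under high-level conditions that allow arbitrary dependence. Theorems 2 and 3 turn it into criteria that are necessary and sufficient apart from ties.

Theorem 2 compares two markets. It covers every SDF law of the first market, with no stationarity, moment or large-deviation assumption on those laws. Theorem 3 compares a model with a market: the model's dispersion curve must lie in the set (1.1). Theorem 4 applies the precision-weighted statistic of CKM to that set.

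The closest earlier result is that of Mu, Pomatto, Strack and Tamuz (2021). For generic binary experiments with bounded likelihood ratios, they show that Rényi divergences determine Blackwell dominance between large i.i.d. samples. In our language, this compares two *complete* i.i.d. markets. We borrow their separate treatment of central and extreme likelihood ratios. Aubrun and Nechita (2009) prove a related result for sums, and Farooq, Fritz, Haapasalo and Tomamichel (2024) treat experiments with more states. All of these compare fixed product measures. Proposition 2 shows that product measures cannot deliver our conclusion.

Brandão, Harrow, Lee and Peres (2020) obtain error exponents for tests against adaptively chosen distributions. Pham (2003) connects long-run shortfall and outperformance criteria with power utility through large deviations. Our conclusion is an exact inequality for all convex functions at once.

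At a fixed horizon, the description of admissible laws through all risk-averse investors goes back to Dybvig (1988) and Jouini and Kallal (2001). The special markets in which one SDF is optimal for all investors are studied by Kramkov and Sîrbu (2006). To our knowledge, no converse to the power bounds was known for general incomplete markets.

The proof adapts two ideas from game theory: approachability (Blackwell, 1956), in its online-learning form, and control with a guide (Krasovskii and Subbotin, 1988).

Section 2 states the results, Section 3 gives two applications, and Section 4 concludes. Proofs are in the Appendix.

## 2. Identification and Inference Results

### 2.1. Basic Constructions

A market consists of a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial, and adapted integrable excess returns $X_t$. Write $\mathrm E_t$ for conditional expectation. An SDF from date $t$ to date $u$ is an $\mathcal F_u$-measurable $m\ge0$ such that

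$$
\mathrm E_tm=1,\qquad \mathrm E_{j-1}[mX_j]=0\quad (t<j\le u),
$$

with each $mX_j$ integrable. Three operations preserve bounded SDFs:

- multiplication over adjacent periods;
- an $\mathcal F_t$-measurable choice among finitely many SDFs starting at $t$;
- averaging.

A law $\nu$ on $[0,\infty)$ with mean one is *admissible at horizon $T$*, written $\nu\in\mathcal N_T$, if some SDF from $0$ to $T$ has law $\nu$. Here an independent uniform variable may be adjoined to $\mathcal F_T$, so the SDF can contain risks that returns do not reveal.

By Strassen (1965), $\nu\in\mathcal N_T$ if and only if some SDF $M$ on the original space is smaller than $\nu$ in the convex order. Equivalently, for every $k>0$,

$$
\mathrm E(M-k)_+\le\int(x-k)_+\,d\nu(x).\tag{2.1}
$$

Because the means agree, (2.1) at a given $k$ is equivalent to each of

$$
\mathrm E(k-M)_+\le\int(k-x)_+\,d\nu,\qquad \mathrm E\min(M,k)\ge\int\min(x,k)\,d\nu .\tag{2.2}
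$$

The dispersions are Rényi divergences, and we use their standard properties (van Erven and Harremoës, 2014).

- They take values in $[0,\infty]$ and increase in the convex order.
- They are nondecreasing and left-continuous in $s$ on $[1/2,\infty]$, and nonincreasing and right-continuous on $[-\infty,1/2]$. They are continuous in $s$ when $\log m$ is bounded.
- They obey a *chain rule*. If each factor $m_t$ has conditional dispersion at most a constant $a_t$, then $d_s(\prod m_t)\le\sum a_t$. The same holds with both inequalities reversed.

We also need truncated dispersions:

$$
d_s^K(m)=
\begin{cases}
c(s)^{-1}\log \mathrm E[m\min(m,K)^{s-1}],& s>1,\\
d_s(m),&0<s<1,\\
c(s)^{-1}\log \mathrm E\max(m,1/K)^{s},& s<0 .
\end{cases}
$$

These increase to $d_s(m)$ as $K\to\infty$. The chain rule for lower bounds remains valid, with truncation level $K^b$ for a product of $b$ factors.

### 2.2. A Basic Sufficiency Theorem

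Let $\nu_T$, $T\ge1$, be laws on $[0,\infty)$ with mean one. Call them a *Gärtner–Ellis model* if

$$
\Lambda(s)=\lim_{T\to\infty}T^{-1}\log\int x^s\,d\nu_T
$$

exists in $(-\infty,\infty]$ for all real $s$, is finite near $[0,1]$, and is lower semicontinuous and essentially smooth. The last condition means that $\Lambda$ is differentiable inside its domain and that $|\Lambda'|\to\infty$ at any finite endpoint. The model's *dispersion curve* is $D=\Lambda/c$, extended by limits to $0$, $1$ and $\pm\infty$.

**Condition R.** *There are a continuous function $h:\overline{\mathbb R}\to[0,\infty)$, a number $\delta_0>0$ and finite constants $K_s$ with the following properties.*

*(R.1) For each $s\in\overline{\mathbb R}$ and each period, the market has a one-period SDF with values in $[1/K_s,K_s]$ and conditional dispersion $d_s\le h(s)$ a.s.*

*(R.2) One of the following holds.*

*(a) $\nu_T$ is the law of $m_1^*\cdots m_T^*$, where the $m_t^*\ge0$ are adapted, on any filtered probability space, and have conditional mean one. For each real $s\notin\{0,1\}$, their conditional truncated dispersions satisfy $d_s^{K_s}(m_t^*)\ge h(s)+\delta_0$ a.s.*

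*(b) $(\nu_T)$ is a Gärtner–Ellis model with $D\ge h+\delta_0$ on $\overline{\mathbb R}$.*

Condition R.1 allows a different SDF for each exponent.

**Theorem 1 (Joint Sufficiency of the Power Bounds).** *Under Condition R there is $T_0$ such that $\nu_T\in\mathcal N_T$ for all $T\ge T_0$. Under R.2(a), $T_0$ depends only on $h$, $\delta_0$ and the constants $K_s$.*

**Remark 1 (Blocks).** The proof uses the market only through R.1 and the three operations in Section 2.1. A "period" may therefore be a block of trading dates.

### 2.3. Necessary and Sufficient Conditions for I.I.D. and Markov Markets

**Condition C.** *One of the following holds, with the natural filtration.*

*(C.1) The $X_t$ are i.i.d. and bounded, and zero is interior to the convex hull $\mathcal X$ of their support.*

*(C.2) $X_t=X(Z_{t-1},Z_t)$ for a Markov chain $Z_t$ with finitely many states, and a strictly positive one-period SDF exists in each state.*

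We regard C.1 as having a single state. Write $\mathcal N_T(z)$ for the admissible set when the initial state is $z$. Let $v_b(s,z)$ be the infimum of $d_s$ over $b$-period SDFs from $z$, and put

$$
v_b^+(s)=\max_zv_b(s,z),\qquad v_b^-(s)=\min_zv_b(s,z),\qquad H^\pm(s)=\lim_{b\to\infty}\frac{v_b^\pm(s)}b .
$$

**Proposition 1 (Properties of the Frontier).** *Under Condition C:*

1. *$v_b(s,z)$ is finite, continuous in $s\in\overline{\mathbb R}$ and nondecreasing in $b$. The sequence $v_b^+$ is subadditive and $v_b^-$ is superadditive, so $H^\pm$ exist.*
2. *The infimum defining $v_b$ is unchanged if $\log m$ is required to be bounded.*
3. *For real $s\notin[0,1]$, $v_b(s,z)=\lim_{K\to\infty}\inf_m d_s^K(m)$.*
4. *Under C.1, $v_b=bH$ and $H(s)=\sup_wU_s(w)$. In particular $H^+=H^-=H$.*

**Theorem 2 (Comparison of Two Markets).** *Let markets $A$ and $B$ satisfy Condition C. Consider the statement*

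$$
\mathcal N_T^A(z)\subseteq\mathcal N_T^B(z')\quad\text{for all initial states }z,z'.\tag{2.3}
$$

1. *If $H_A^-(s)>H_B^+(s)$ for all $s\in\overline{\mathbb R}$, then (2.3) holds for all large $T$.*
2. *If $H_A^-(s)<H_B^+(s)$ for some $s\in\overline{\mathbb R}$, then (2.3) fails for all large $T$.*

**Condition M.** *Either $(\nu_T)$ is a Gärtner–Ellis model, or $\nu_T$ is the law of a product of $T$ independent copies of a variable $m^*\ge0$ with mean one. In the second case set $D(s)=d_s(m^*)$, which may be infinite.*

**Theorem 3 (The Long-Horizon HJ Set).** *Suppose that Conditions C and M hold.*

1. *If $D(s)>H^+(s)$ for all $s\in\overline{\mathbb R}$, then for all large $T$ the law $\nu_T$ is admissible from every initial state.*
2. *If $D(s)<H^+(s)$ for some real $s$, then for all large $T$ it is inadmissible from at least one initial state.*

### 2.4. Comparison with Product Constructions

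One might try to prove Theorem 3 by selecting one SDF and applying the complete-market theorem to it. One might also hope that a few exponents suffice. Neither works.

**Proposition 2 (History Dependence and All Exponents Are Needed).**

1. *In the market of Example 3, there is a Gärtner–Ellis model with $D>H$ on $\overline{\mathbb R}$ for which, at all large $T$, no product $\prod_tm_t(X_t)$ of one-period SDFs satisfies (2.1) for all $k$ with $\nu=\nu_T$.*
2. *In an arbitrage-free i.i.d. binomial market with $\mathrm EX\ne0$, let $O$ be any nonempty open interval. Some Gärtner–Ellis model has $D>H$ outside $O$ and is inadmissible for all large $T$.*

### 2.5. Validity and Convergence Rates for the Confidence Regions

We observe $X_1,\dots,X_n$. Let $\widehat H(s)$ be the maximum of (1.2) under the empirical distribution, attained at $\widehat w_s$. Write $U_s(w)=g_s(\mathrm Eu_s(w,X))$, where

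$$
\begin{array}{lll}
u_s(w,x)=\{(1+w'x)^p-1\}/p,& g_s(v)=p^{-1}\log(1+pv),& s\le1/2,\\[2pt]
u_s(w,x)=1-(1-w'x/p)_+^p,& g_s(v)=-\log(1-v),& s\ge1/2,
\end{array}
$$

with limits taken at $s=0$ and $s=1$.

**Condition S.** *C.1 holds, $\mathrm EX\neq0$, and $\mathcal S\subseteq\overline{\mathbb R}$ is nonempty and compact. The maximizer of $U_s$ is unique for $s\in\mathcal S\cap\{\pm\infty\}$. In addition, one of the following holds.*

*(S.1) $\mathcal X$ is a polytope and each vertex has positive probability, as happens when $X$ has finite support.*

*(S.2) $-\infty\notin\mathcal S$, and for each $s\in\mathcal S$ with $s<1$ the optimal wealth in (1.2) is bounded away from zero on $\mathcal X$.*

Let $\bar u_s$ be the sample mean of $u_s(\widehat w_s,X_i)$, and define

$$
\widehat\phi_s(x)=g_s'(\bar u_s)\{u_s(\widehat w_s,x)-\bar u_s\},\qquad \widehat\sigma^2(s)=\frac1n\sum_i\widehat\phi_s(X_i)^2 .
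$$

Let $\widehat k$ be the $(1-\alpha)$-quantile, given the data, of

$$
\sup_{s\in\mathcal S}\Big|n^{-1/2}\sum_i e_i\widehat\phi_s(X_i)\Big|\Big/\widehat\sigma(s),
$$

where the $e_i$ are independent standard normal variables. Inverting the two-sided version of CKM's weighted likelihood ratio statistic gives the band

$$
\widehat H_{\rm lo}=\widehat H-\widehat k\widehat\sigma/\sqrt n,\qquad \widehat H_{\rm up}=\widehat H+\widehat k\widehat\sigma/\sqrt n .
$$

The regions above these curves are outer and inner confidence regions for (1.1).

**Theorem 4 (Rejection and Certification).** *Under Condition S, for $\alpha\in(0,1)$,*

$$
\mathrm P\{\widehat H_{\rm lo}\le H\le\widehat H_{\rm up}\text{ on }\mathcal S\}\to1-\alpha,\qquad \sup_{\mathcal S}(\widehat H_{\rm up}-\widehat H_{\rm lo})=O_p(n^{-1/2}).
$$

*On this coverage event, the following hold simultaneously for all models satisfying Condition M.*

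1. *If $D(s)<\widehat H_{\rm lo}(s)$ for some real $s\in\mathcal S$, the model is inadmissible for all large $T$.*
2. *If $\mathcal S=\overline{\mathbb R}$ and $D>\widehat H_{\rm up}$ everywhere, the model is admissible for all large $T$.*

The second conclusion has no counterpart for the mean-variance HJ set.

## 3. Applications

### 3.1. The Sharp Volatility Bound for Lognormal Models

Suppose that $\nu_T$ is lognormal with mean one and log variance $\sigma^2T+o(T)$, where $\sigma>0$. Then $D(s)=\sigma^2\max(s,1-s)/2$, and Theorem 3 gives the following.

**Corollary 1 (Lognormal SDFs).** *Under C.1, define*

$$
\sigma_*^2=\sup_{s\in\mathbb R}\frac{2H(s)}{\max(s,1-s)} .
$$

*The model is admissible for all large $T$ if $\sigma>\sigma_*$, and inadmissible for all large $T$ if $\sigma<\sigma_*$.*

The HJ and entropy bounds evaluate this ratio only at $s=2$ and $s=0$, and they can miss its supremum by any amount. Consider a binomial market in which a crash has probability $\varepsilon$ and risk-neutral probability $\varepsilon^{3/4}$. As $\varepsilon\to0$, both $H(2)$ and $H(0)$ tend to zero. But $\mathrm Em^5\ge\varepsilon^{-1/4}$, so $\sigma_*^2\ge\log(1/\varepsilon)/40$.

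### 3.2. Unanimous Rankings of Investment Opportunities

A *gain* is a sum $\sum_{t\le T}w_t'X_t$ with predictable positions $w_t$.

**Corollary 2 (Stochastic Dominance between Markets).** *Under the hypotheses of Theorem 2(1), there is $T_0$ with the following property. For all $T\ge T_0$, all initial states, and every gain $V^B$ from bounded positions in $B$, there is a gain $V^A$ in $A$, bounded below, such that*

$$
\mathrm Eu(V^A)\ge \mathrm Eu(V^B)\qquad\text{for every nondecreasing concave }u:\mathbb R\to\mathbb R .
$$

This answers the question in Example 2. If all the investors in (1.2) strictly prefer $A$ over one period, then every risk-averse investor weakly prefers $A$ over long horizons. Neither $T_0$ nor the dominating strategy depends on the utility function.

## 4. Conclusion

For the markets in Condition C, the power bounds determine the long-horizon restrictions on the distribution of the SDF, apart from ties. An infinite-dimensional admissibility problem thereby becomes inference on a single frontier.

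The results have three limitations. They do not decide ties, and they give no numerical value for $T_0$. Also, like the HJ set, admissibility concerns a marginal law at a given horizon. It does not validate a model's joint law of SDFs and returns, or its dynamics across horizons.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

We construct one SDF that satisfies (2.1) at every strike $k$. Lemmas 2 and 3 handle very large and very small strikes, and Lemma 4 handles the rest. We begin with a standard regret inequality (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 1.** *Let $|z_i|\le B$ and $\Delta_i=z_1+\dots+z_i$, with $\Delta_0=0$. Let $r_i$ be the projection of $\Delta_{i-1}/(B\sqrt Q)$ on $[0,S]$. Then for all $q\le Q$,*

$$
\sum_{i\le q}r_iz_i\ge S(\Delta_q)_+-\tfrac12(S^2+1)B\sqrt Q .
$$

*Proof.* Let $V(0)=0$, and let $V'(\Delta)$ be the projection of $\Delta/(B\sqrt Q)$ on $[0,S]$. Then

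$$
V(\Delta_i)\le V(\Delta_{i-1})+r_iz_i+\frac{B}{2\sqrt Q},\qquad V(\Delta)\ge S\Delta_+-\tfrac12S^2B\sqrt Q .
$$

Sum the first inequality and apply the second. ∎

**Notation.** Put $\delta=\delta_0/6$. We treat the two tails together, as follows.

| side | $\xi(m)$ | $f(r)$, $r\in[0,\infty]$ | measure $\widetilde{\mathrm P}$ | $G(y)$ |
|---|---|---|---|---|
| upper | $\log m$ | $h(1+r)$ | $\mathrm P$ weighted by the SDF under consideration | $\int x\,1\{\log x\ge y\}\,d\nu_T$ |
| lower | $-\log m$ | $h(-r)$ | $\mathrm P$ | $\nu_T\{-\log x\ge y\}$ |

For $r\in(0,\infty)$, the quantity $r^{-1}\log\widetilde{\mathrm E}e^{r\xi(m)}$ equals $d_{1+r}(m)$ on the upper side and $d_{-r}(m)$ on the lower side. Truncation replaces $\xi$ by $\min(\xi,\log K)$. In either form the quantity is nondecreasing in $r$.

Choose a grid

$$
0=a_0<a_1<\dots<a_J=S<a_{J+1}=\infty
$$

such that both functions $f$ oscillate by at most $\delta/2$ on each closed cell. Also choose a finite grid of $[0,1]$, containing $0$, $1/2$ and $1$, on whose cells $h$ oscillates by at most $\delta$.

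We use R.1 only at these finitely many exponents, and call the resulting one-period SDFs *basic*. Fix $L\ge1+\max h$ with $\log K_s\le L$ at all these exponents.

Let $b=\lfloor\sqrt T\rfloor$ and $\beta(r)=b(f(r)+4\delta)$. For a starting date $u\in\{0,\dots,T\}$, let $q=\lfloor(T-u)/b\rfloor$. All $o(T)$ terms below are deterministic and uniform in $u$ and in the exponents $r_i$.

The next lemma supplies the guide. For any sequence of exponents, it selects, one block at a time, a level that the model reaches with controlled probability.

**Lemma 2.** *There is a constant $L'$ such that, on either side, for large $T$ and every $u$, there are functions $x_i=x_i(r_1,\dots,r_i)$ on $[0,S]^i$, $i\le q$, with $\beta(r_i)\le x_i\le bL'$ and*

$$
\log G\Big(u(f(0)+\delta)+\sum_ix_i-\frac{\delta T}4\Big)\ge-\sum_ir_i\{x_i-\beta(r_i)\}-o(T).\tag{A.1}
$$

*Proof under R.2(a).* Write $\xi_t=\xi(m_t^*)$. Apply R.2(a) at $s=1-\epsilon$ on the upper side and at $s=\epsilon$ on the lower side. By continuity of $h$, a small fixed $\epsilon>0$ gives

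$$
\widetilde{\mathrm E}_{t-1}e^{-\epsilon\xi_t}\le e^{-\epsilon(f(0)+11\delta/2)}.\tag{A.2}
$$

Let $A_0$ be the event that the first $T-qb\ge u$ increments sum to at least $u(f(0)+\delta)-\delta T/4$. By (A.2) and Markov's inequality, $\widetilde{\mathrm P}(A_0)\ge1/2$ for large $T$.

Split the remaining periods into $q$ blocks of length $b$, with sums $\Xi_i$. Given $A_{i-1}$ and $r_i=r$, we choose $x_i$ so that $A_i=A_{i-1}\cap\{\Xi_i\ge x_i\}$ satisfies

$$
\widetilde{\mathrm P}(A_i\mid A_{i-1})\ge\frac{e^{-S}}{bL+1}\,e^{-r(x_i-\beta(r))}.\tag{A.3}
$$

If $r<a_1$, take $x_i=\beta(r)\le b(f(0)+5\delta)$. By (A.2), the conditional probability is at least $1-e^{-\epsilon\delta b/2}$, which suffices for large $T$.

If $r\ge a_1$, let $\Xi'\le bL$ be the block sum of the variables $\min(\xi_t,L)$. Apply R.2(a) at the last grid point not exceeding $r$. Monotonicity in $r$ and iterated conditioning give

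$$
\widetilde{\mathrm E}\big[e^{r(\Xi'-\beta(r))}\mid A_{i-1}\big]\ge e^{r\delta b}\ge2 .
$$

Values $\Xi'<\beta(r)$ contribute at most one. Cover $[\beta(r),bL]$ by at most $bL+1$ consecutive unit intervals, starting at $\beta(r)$. One of them contributes at least $1/(bL+1)$, and its left endpoint $x_i$ satisfies (A.3).

On $A_q$, the total $\sum_t\xi_t$ is at least the argument of $G$ in (A.1). Multiplying the bounds (A.3) proves (A.1), because $q\log b=o(T)$.

*Proof under R.2(b).* Under $\widetilde{\mathrm P}$, the variable $\xi/T$ has limiting cumulant function $\widetilde\Lambda(r)=\Lambda(1+r)$ or $\Lambda(-r)$. Let $I$ be the convex conjugate of $\widetilde\Lambda$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

$$
\liminf_T T^{-1}\log\widetilde{\mathrm P}(\xi/T\in O)\ge-\inf_OI\qquad\text{for open }O .
$$

The function $I$ vanishes at $\zeta_0=\widetilde\Lambda'(0)\ge f(0)+6\delta$ and is nondecreasing to its right.

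For each $r\in[0,S]$ there is $\zeta(r)\ge\max\{\zeta_0,f(r)+4\delta\}$ such that

$$
I(\zeta(r))\le r\{\zeta(r)-f(r)-4\delta\}.
$$

For $r\le a_1$, take $\zeta_0$. For $r\ge a_1$, some $\zeta$ gives strict inequality, because

$$
\sup_{\zeta\ge\zeta_0}\{r\zeta-I(\zeta)\}=\widetilde\Lambda(r)\ge r(f(r)+6\delta).
$$

The same $\zeta$ works for nearby $r$. Thus finitely many values suffice; let $L'$ be the largest.

Put $x_i=b\zeta(r_i)$ and $T\bar\zeta=(T-qb)\zeta_0+\sum_ix_i$. Convexity gives

$$
TI(\bar\zeta)\le\sum_ir_i\{x_i-\beta(r_i)\}.
$$

Round $\bar\zeta$ down to a point $\zeta'$ of a fixed finite grid of $[\zeta_0,L']$ with mesh at most $\delta/8$. The lower bound for $O=(\zeta'-\delta/8,\infty)$ gives

$$
\log G(T\bar\zeta-\delta T/4)\ge-TI(\bar\zeta)-o(T),
$$

uniformly in $\bar\zeta$. Since $T\bar\zeta\ge u(f(0)+\delta)+\sum_i x_i$ and $G$ is nonincreasing, (A.1) follows. ∎

We next construct an SDF that follows the guide.

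**Lemma 3.** *There is $c_0>0$ such that, on either side, for large $T$ and every $u$, there is an SDF $N^u$ from $u$ to $T$ with the following properties. It is a product of predictably chosen basic SDFs. For every $y\ge T(f(0)+3\delta)$,*

$$
\widetilde{\mathrm P}\big\{uf(0)+\delta T/2+\xi(N^u)\ge y\ \big|\ \mathcal F_u\big\}\le e^{-c_0T}G(y+1).\tag{A.4}
$$

*Proof.* Choose $\eta>0$ smaller than every spacing of the grid $(a_j)$, and so small that

$$
\eta\{f(r)-f(0)-\delta\}\le2\delta r\qquad(0\le r\le S).\tag{A.5}
$$

This is possible because the left side is negative for $r\le a_1$ and $f$ is bounded.

To each $r\in[0,S]$, assign the basic SDF of the first grid point that is at least $r+\eta$. Monotonicity gives

$$
\widetilde{\mathrm E}_{t-1}e^{(r+\eta)\xi}\le e^{(r+\eta)(f(r)+\delta)}.\tag{A.6}
$$

For $r=S$ the assigned grid point is $\infty$, so in that case $\xi\le f(S)+\delta$ almost surely.

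Starting at $u$, use the SDF assigned to $r_i$ throughout the $i$th block of length $b$. Use any basic SDF in the fewer than $b$ periods left over. Let $y_i$ be the sum of $\xi$ over block $i$, let $x_i$ come from Lemma 2, and put

$$
z_i=y_i-x_i+\delta b .
$$

Choose $r_i$ by Lemma 1, with $B=b(L+L'+\delta)$ and $Q=\lceil T/b\rceil$, and round it down to a multiple of $S/Q$. The exponents are then predictable and take finitely many values, so the $x_i$ are measurable. Rounding costs at most $SB$ in Lemma 1, and $B\sqrt Q=O(T^{3/4})$. Hence

$$
\sum_ir_iz_i\ge-o(T).\tag{A.7}
$$

If $\Delta_{i-1}\ge SB\sqrt Q$, then $r_i=S$ and $z_i\le-2\delta b$. Therefore $\Delta_q\le SB\sqrt Q+B=o(T)$, which gives

$$
\sum_ix_i\ge\xi(N^u)+\delta(T-u)-o(T).\tag{A.8}
$$

Now work on the event in (A.4). By (A.8), the argument of $G$ in (A.1) is at least $y+\delta T/4-o(T)\ge y+1$. Write $f_i=f(r_i)$. From (A.1), the identity $x_i=y_i+\delta b-z_i$, and (A.7),

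$$
\log G(y+1)\ge-\sum_ir_i(y_i-bf_i-3\delta b)-o(T).\tag{A.9}
$$

In particular, the event is null if $G(y+1)=0$.

By (A.6), the variable

$$
Z=\exp\sum_i(r_i+\eta)(y_i-bf_i-\delta b)
$$

has conditional $\widetilde{\mathrm P}$-expectation at most one. On the event, (A.9) and then (A.5) give

$$
\begin{aligned}
\log Z+\log G(y+1)&\ge\sum_i\{2\delta br_i+\eta(y_i-bf_i-\delta b)\}-o(T)\\
&\ge\eta\sum_i\{y_i-b(f(0)+2\delta)\}-o(T)\\
&\ge\eta\delta T/2-o(T).
\end{aligned}
$$

The last step uses $\xi(N^u)\ge(T-u)f(0)+5\delta T/2$, which holds on the event. Markov's inequality proves (A.4) with $c_0=\eta\delta/4$. ∎

For the central strikes, define

$$
\gamma(s)=\max\{c(s)(h(s)+\delta),\ -sh(0),\ -(1-s)h(1)\},\qquad s\in[0,1],
$$

$$
g(x)=\min_{s\in[0,1]}\{\gamma(s)+(1-s)x\}.
$$

Note that $\gamma(0)=\gamma(1)=0$. Let $\rho=2L\sqrt T+2$. The *corridor* at date $t$ is the interval $[-th(0)-\rho,\ th(1)+\rho]$.

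**Lemma 4.** *For each $x\in[-h(0),h(1)]$ there is a product $M_t$ of predictably chosen basic SDFs such that*

$$
\mathrm E\big[\min(M_T,e^{Tx})\,1\{\tau>T\}\big]\ge\tfrac12e^{Tg(x)-2L\sqrt T},
$$

*where $\tau$ is the first date at which $\log M_t$ is outside the corridor.*

*Proof.* For every $s\in[0,1]$, some basic SDF satisfies $\log \mathrm E_{t-1}m^s\ge\gamma(s)$. For the first term in $\gamma$, use the nearest grid point in the direction away from $1/2$. For the other two terms, use the basic SDFs of orders $0$ and $1$, together with Jensen's inequalities

$$
\log \mathrm Em^s\ge-sd_0(m),\qquad \log \mathrm Em^s\ge-(1-s)d_1(m).
$$

This choice is Borel in $s$.

At date $t$, use the SDF $m_t$ chosen for $s_t$. Here $s_t$ follows Lemma 1 with $z_t=x-\log m_t$, $S=1$, $B=2L$ and $Q=T$. With $Y_t=\log M_t$, that lemma gives

$$
\sum_{j\le t}s_j(\log m_j-x)\le\min(0,Y_t-tx)+2L\sqrt T .
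$$

Put $\kappa=x-g(x)=\max_s\{sx-\gamma(s)\}$. The mean-one martingale $R_t=\prod_{j\le t}m_j^{s_j}/\mathrm E_{j-1}m_j^{s_j}$ therefore satisfies

$$
\log R_t\le\min(0,Y_t-tx)+t\kappa+2L\sqrt T.\tag{A.10}
$$

The last two terms in $\gamma$ imply $\kappa\le h(1)$ and $\kappa-x\le h(0)$. Thus (A.10) gives $R_\tau\le e^{-2}M_\tau$ at an upward exit, and $R_\tau\le e^{-2}$ at a downward exit. By optional stopping,

$$
\mathrm E[R_T1\{\tau>T\}]\ge1-2e^{-2}>1/2 .
$$

Finally, (A.10) at $t=T$ says that $R_T\le\min(M_T,e^{Tx})e^{-Tg(x)+2L\sqrt T}$. ∎

**Part 1. (Construction.)** Take $T+1$ equally spaced points $x$ of $[-h(0),h(1)]$, including the endpoints. For each, define an SDF $M^x$ as follows. Follow Lemma 4 until $\tau$. From then on, choose each factor according to the current position of $\log M^x_t$.

- Above the corridor, use the next factor of the upper-side $N^u$, where $u$ is the first date of the current uninterrupted run above it.
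- Below the corridor, use the lower-side $N^u$ in the same way.
- Inside the corridor, use any basic SDF.

Let $M$ be the average of the $T+1$ variables $M_T^x$. It is an SDF.

**Part 2. (Extreme Strikes.)** Fix a side, and let $y\ge T(f(0)+3\delta)$. For large $T$, the event $\xi(M_T^x)\ge y$ puts the endpoint outside the corridor. The final run outside began at some date $u$, at which

$$
\xi(M_u^x)\le uf(0)+\rho+L\le uf(0)+\delta T/2 .
$$

On that event $M_T^x=M_u^xN^u$. Condition on $\mathcal F_u$, apply (A.4), and sum over $u$. On the upper side we also use $\mathrm EM_u^x=1$. The result is

$$
\widetilde{\mathrm P}\{\xi(M_T^x)\ge y\}\le Te^{-c_0T}G(y+1)\le(1-e^{-1})G(y+1).
$$

On the upper side, with $k=e^y$, this gives

$$
\mathrm E(M_T^x-k)_+\le(1-e^{-1})G(y+1)\le\int(v-k)_+\,d\nu_T(v).
$$

On the lower side, with $k=e^{-y}$, it gives

$$
\mathrm E(k-M_T^x)_+\le k(1-e^{-1})G(y+1)\le\int(k-v)_+\,d\nu_T(v).
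$$

Both inequalities pass to $M$ by convexity.

**Part 3. (Central Strikes.)** It remains to treat $k=e^{Tx}$ for $x$ in

$$
\mathcal I=[-h(0)-3\delta,\ h(1)+3\delta].
$$

The function $\mathrm E\min(M,k)$ is nondecreasing in $k$, and its ratio to $k$ is nonincreasing. The function $g$ is 1-Lipschitz and satisfies $g(x)\le\min(0,x)$, with $g(h(1))=0$ and $g(-h(0))=-h(0)$. Lemma 4 and the inequality $M\ge M_T^x/(T+1)$ therefore give, uniformly in $x\in\mathcal I$,

$$
\log \mathrm E\min(M,e^{Tx})\ge Tg(x)-O(\sqrt T).\tag{A.11}
$$

For $s\in[0,1]$ we have $\min(v,k)\le v^sk^{1-s}$. Hence

$$
\log\int\min(v,e^{Tx})\,d\nu_T\le Tg_*(x)+o(T),\tag{A.12}
$$

where

$$
g_*(x)=\min_{s\in[0,1]}\{c(s)(h(s)+6\delta)+(1-s)x\}.
$$

Under R.2(a), (A.12) follows from the chain rule and has no remainder. Under R.2(b), the convex functions defining $\Lambda$ converge uniformly on $[0,1]$.

We claim that $g_*<g$ on $\mathcal I$. Let $s$ attain the minimum in $g(x)$.

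- If $0<s<1$, the claim follows from $c(s)<0$.
- If $s=1$, then $g(x)=0$. Near $s'=1$, the expression defining $g_*$ equals $(1-s')(x-h(s')-6\delta)$, which is negative.
- If $s=0$, then $g(x)=x$. Near $s'=0$, that expression equals $x-s'(x+h(s')+6\delta)$, which is less than $x$.

By continuity, $g-g_*$ is bounded away from zero on $\mathcal I$. Thus (A.11) and (A.12) give the second inequality in (2.2) for large $T$.

All strikes are now covered, so $\nu_T\in\mathcal N_T$. Under R.2(a), every constant used depends only on $h$, $\delta_0$ and the $K_s$. ∎

### A.2. Proof of Proposition 1

Factor a multi-period SDF into conditional SDFs over subperiods. After the product reaches zero, choose any valid factors. The chain rule gives subadditivity and superadditivity. Conditional Jensen's inequality gives monotonicity in $b$.

**Part 1. (Condition C.2.)** The $b$-period SDFs from $z$ form a compact polytope with a strictly positive element. On it, $d_s$ and $d_s^K$ are continuous as extended-valued functions. Mixing with the positive element proves (2), and hence finiteness and upper semicontinuity in $s$.

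On a compact set, minimization commutes with increasing limits of continuous functions. Applying this to $d_s^K\uparrow d_s$ proves (3). Applying it as $s$ moves away from $1/2$, and using monotonicity in $s$, proves lower semicontinuity.

**Part 2. (Condition C.1.)** The chain rule gives $v_b=bv_1$ and reduces all claims to $b=1$.

The convex cone $\{\mathrm E[aX]:a\ge0\text{ bounded}\}$ equals $\mathbb R^N$. Otherwise some $w\neq0$ would satisfy $w'X\ge0$ a.s. Representing the positive and negative coordinate vectors shows that each $e\in\mathbb R^N$ equals $\mathrm E[aX]$ for some $0\le a\le C\|e\|$. Any integrable $\bar m\ge0$ with positive mean can thus be *repaired* to the SDF

$$
\frac{\bar m+a}{\mathrm E(\bar m+a)},\qquad 0\le a\le C\|\mathrm E[\bar mX]\|.
$$

Repairing $\bar m=1$ shows that $H$ is bounded.

For (2), take an SDF $m$ with $d_s(m)<\infty$, clip it to $[1/K,K]$, and repair it. As $K\to\infty$, the added term tends to zero uniformly and the denominator tends to one. The upper limit of the dispersions is at most $d_s(m)$. This follows by dominated convergence for finite $s$, and directly for $s=\pm\infty$. Hence (2) holds, and $H$ is upper semicontinuous.

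For (3), suppose that SDFs $m_K$ satisfy $d_s^K(m_K)\le d$ with $K\to\infty$. Put $\bar m=\min(m_K,K)$ if $s>1$, and $\bar m=\max(m_K,1/K)$ if $s<0$. Then $\mathrm E\bar m^s\le e^{c(s)d}$. Moreover, $\mathrm E|\bar m-m_K|$ is at most $K^{1-s}e^{c(s)d}$ in the first case and $1/K$ in the second. Since $X$ is bounded, the repairs vanish uniformly. Therefore $H(s)\le d$.

For (4), Hölder's and Jensen's inequalities give $d_s(m)\ge U_s(w)$. Equality for finite $s$ is the usual duality for moment bounds (Borwein and Lewis, 1991; Almeida and Garcia, 2017). To recall the argument, let $\varphi(m)=m^s/\{s(s-1)\}$, replaced by $-\log m$ at $s=0$ and by $m\log m$ at $s=1$. The convex function

$$
e\mapsto\inf\{\mathrm E\varphi(m):m\ge0,\ \mathrm E[m(1,X)]=e\}
$$

is finite near $(1,0)$, by repair. Its value at that point is therefore

$$
\max_{\lambda_0,\lambda}\{\lambda_0-\mathrm E\varphi^*(\lambda_0+\lambda'X)\}.
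$$

Optimizing over the scale of $(\lambda_0,\lambda)$ gives (1.2).

For $s=\infty$, let $\log k>\sup_wU_\infty(w)$. The convex set $\{\mathrm E[m(1,X)]:0\le m\le k\}$ has support function $k\mathrm E(\lambda_0+\lambda'X)_+$. This exceeds $\lambda_0$ whenever $(\lambda_0,\lambda)\ne0$, so the set contains $(1,0)$.

For $s=-\infty$, let $-\log k>\sup_wU_{-\infty}(w)$, and impose $m\ge k$ instead. At a nonzero $(\lambda_0,\lambda)$, the support function is finite only if $\lambda_0+\lambda'X\le0$ a.s. In that case $\lambda_0<0$, and the support function equals $k\mathrm E(\lambda_0+\lambda'X)>\lambda_0$. Again the set contains $(1,0)$, which completes (4).

Finally, concavity of expected utility lets us restrict the supremum in (4) to portfolios that satisfy any solvency constraint strictly. For such a portfolio, $U_s(w)$ is locally continuous in $s$. Hence $H$ is also lower semicontinuous. ∎

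### A.3. Proofs of Theorems 2 and 3

**Part 1. (Sufficiency.)** Let $v_b^+$ refer to market $B$ in Theorem 2, and to the given market in Theorem 3. Put $\ell_b=v_b^{A,-}$ in Theorem 2 and $\ell_b=bD$ in Theorem 3.

The functions $\ell_b-v_b^+$ are lower semicontinuous in $s$ and superadditive in $b$. At each $s$, one of them is positive, and so is bounded away from zero nearby. Take a finite subcover of $\overline{\mathbb R}$ and a large common multiple of the corresponding block lengths. This gives $b$ such that

$$
\ell_b\ge v_b^++\max_sv_1^+(s)+3\ge v_{b+1}^++3\quad\text{on }\overline{\mathbb R}.
$$

Set $h=v_{b+1}^++1$ and $\delta_0=1$. Divide a large horizon $T$ into $T\bmod b$ blocks of length $b+1$, followed by blocks of length $b$. Treat each block as one period.

Proposition 1(1)–(2) gives R.1. Condition R.2 holds in each of the three cases.

- For market $A$, Proposition 1(3) and the definition of $v_b$ give R.2(a), with constants common to all its SDFs and initial states.
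- For an i.i.d. model, monotone convergence gives R.2(a).
- For a Gärtner–Ellis model, R.2(b) holds with limit $b\Lambda$.

Apply Theorem 1 to each of the finitely many residues of $T$ modulo $b$. In Theorem 2, every law in $\mathcal N_T^A(z)$ dominates the law of an SDF of $A$ in the convex order, and hence dominates the law of an SDF of $B$.

**Part 2. (Necessity.)** Dispersions increase in the convex order. Hence (2.3) implies $v_T^{A,-}(s)\ge v_T^{B,+}(s)$, and Theorem 2(2) follows after division by $T$.

Similarly, admissibility from every state implies $d_s(\nu_T)\ge v_T^+(s)\ge TH^+(s)$. Under Condition M,

$$
\limsup_T d_s(\nu_T)/T\le D(s)\qquad\text{for real }s .\tag{A.13}
$$

For a Gärtner–Ellis model at $s=0$ or $s=1$, this follows by comparison with exponents just outside $[0,1]$. Theorem 3(2) follows. ∎

### A.4. Proof of Proposition 2

Every finite, differentiable, nonlinear convex $\Lambda$ with $\Lambda(0)=\Lambda(1)=0$ arises from a Gärtner–Ellis model. To see this, give $T^{-1}\log M$ a density proportional to $e^{-T\Lambda^*}$. Laplace's method gives the limit $\Lambda$, and rescaling $M$ by $e^{o(T)}$ makes its mean one.

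(1) Here $H>0$. On $[0,1]$, the function $c(s)H(s)=\max_m\log \mathrm Em^s$ is convex. It is differentiable inside the interval because the maximizer is unique. By continuity of $H$, its endpoint derivatives are $-H(0)$ and $H(1)$.

Put $D=(1+\varepsilon)H$ on $[0,1]$. Extend it by $D(1)+C(s-1)$ for $s>1$ and by $D(0)-Cs$ for $s<0$. Then $\Lambda=cD$ is convex and differentiable, and $D>H$ everywhere when $C$ is large.

By Example 3 and compactness, for small $\varepsilon$ every one-period SDF has $d_s>(1+2\varepsilon)H(s)$ at $s=0$ or at $s=1$. Both dispersions are convex in $m$ and additive over independent factors. Apply this to the average of the functions $m_t$. The product $\prod_tm_t(X_t)$ then has $d_s>T(1+2\varepsilon)H(s)$ at one of these two exponents. By (A.13), it is not smaller than $\nu_T$ in the convex order for large $T$.

(2) The SDF $m$ is unique, and $cH=\log \mathrm Em^s$ has a positive second derivative. Let $\chi\ge0$ be a nonzero smooth function with compact support in $O\setminus\{0,1/2,1\}$. Put

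$$
D=(1+\varepsilon^2)H-\varepsilon\chi .
$$

For small $\varepsilon$, the function $cD$ is smooth and convex. Also $D>H$ outside $O$, while $D<H$ somewhere in $O$. Theorem 3(2) applies. ∎

### A.5. Proof of Theorem 4

We use the linearization of an optimal value familiar from Hansen, Heaton and Luttmer (1995), uniformly in $s$. Parametrize $s\le1/2$ by $p\in[-1,1]$, and $s\ge1/2$ by $1/p\in[-1,1]$.

**Part 1. (Localization.)** By C.1, the set of optimal portfolios is nonempty and compact for each $s$. All of them give the same function $u_s^*=u_s(w,\cdot)$ almost surely. For finite $s$ this follows from strict concavity, applied to the positive part when $s>1$. For infinite $s\in\mathcal S$ it is assumed. Since $\mathrm EX\ne0$, the zero portfolio is not optimal, so $u_s^*(X)$ is not constant.

Under S.1, optimal wealth is positive at every vertex for finite $s<1$, because marginal utility is infinite at zero. Thus, under either alternative, the maximizers at any $s_0\in\mathcal S\setminus\{-\infty\}$ have a compact convex neighborhood $W$ on which $u_s(w,x)$ is bounded and Lipschitz in the parameters. This holds for $s$ near $s_0$, uniformly in $x\in\mathcal X$.

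By continuity, concavity in $w$ and the uniform law of large numbers, $W$ contains the population and sample maximizers for all $s$ near $s_0$, with probability approaching one.

At $s_0=-\infty$, Condition S.1 applies, and we take $W$ to be the feasible polytope. It is also the sample feasible set once all vertices of $\mathcal X$ have been observed. For $p\in[1/2,1]$, the functions $u_s$ are uniformly Hölder in the parameters.

Finitely many such neighborhoods cover $\mathcal S$. The resulting class of functions is bounded and has polynomial bracketing numbers, so it is Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.7.11). Limit points of approximate maximizers are maximizers. Therefore $s\mapsto u_s^*$ is continuous in $L^2$ on $\mathcal S$, and

$$
\sup_{s\in\mathcal S}\|u_s(\widehat w_s,\cdot)-u_s^*\|_{L^2}=o_p(1).
$$

**Part 2. (Limit Law.)** With $\mathbb P_n$ the empirical measure, optimality gives

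$$
(\mathbb P_n-\mathrm P)u_s^*\le\bar u_s-\mathrm Pu_s^*\le(\mathbb P_n-\mathrm P)u_s(\widehat w_s,\cdot).
$$

Asymptotic equicontinuity and the delta method yield, uniformly on $\mathcal S$,

$$
\widehat H(s)-H(s)=\mathbb P_n\phi_s+o_p(n^{-1/2}),\qquad \phi_s=g_s'(\mathrm Pu_s^*)(u_s^*-\mathrm Pu_s^*).
$$

The variance of $\phi_s$ is continuous and positive, and $\widehat\sigma^2$ is uniformly consistent for it. Hence $\sup_{\mathcal S}\sqrt n|\widehat H-H|/\widehat\sigma$ converges in law to the supremum norm of a continuous Gaussian process with unit variances.

That supremum has a continuous distribution (Chernozhukov, Chetverikov and Kato, 2014). The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), together with Part 1, gives the same limit for the bootstrap statistic. The coverage and rate follow. The remaining claims follow from Theorem 3. ∎

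### A.6. Proof of Corollary 2

Take $T$ large enough for (2.3). On the probability space of $A$, let $\mathcal C$ be the cone of bounded variables that are dominated almost surely by a gain. In an arbitrage-free market with finitely many dates, the variables dominated by gains form a set that is closed in probability (Schachermayer, 1992). By the Krein–Šmulian theorem, $\mathcal C$ is weak\* closed in $L^\infty$.

Let $\mathcal D$ be the set of variables on that space that are smaller than $V^B$ in the convex order. It is nonempty, convex, uniformly bounded and closed in probability, hence weak\* compact.

Suppose that $\mathcal C$ and $\mathcal D$ are disjoint. Separation gives $M\in L^1$ with

$$
\mathrm E[MV]\le0\ \text{ on }\mathcal C,\qquad \mathrm E[MV]>0\ \text{ on }\mathcal D .
$$

The first inequality shows that, after normalization, $M$ is an SDF of $A$. By (2.3), market $B$ has an SDF $M'$ with the same law.

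Put $a(x)=\mathrm E[V^B\mid M'=x]$. Jensen's inequality gives $a(M)\in\mathcal D$. But

$$
\mathrm E[Ma(M)]=\mathrm E[M'V^B]=0,
$$

a contradiction.

Hence some gain $V^A$ dominates some $V\in\mathcal D$. For every nondecreasing concave $u$, we then have $\mathrm Eu(V^A)\ge \mathrm Eu(V)\ge \mathrm Eu(V^B)$. ∎
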